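# Sharp Horizons for Extrapolation and Kernel Selection in Compositional Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional Gaussian process models describe a time series by a weighted sum of products of squared exponential, periodic and linear kernels. They are judged by how far they extrapolate and by whether they select the right terms. We determine what $n$ noisy observations in a fixed window can achieve on both counts. For products of any order, the data determine the function up to a horizon $T$ and reveal nothing about its decaying components beyond it. Under a mild arithmetic condition on the periods, $T$ is either $\ell\sqrt{\log n/\log\log n}$ or $p(\log\log n)^2/4\pi^2$. The applicable law, and its lengthscale $\ell$ or period $p$, can be read from the kernel expression. When the decaying components are stationary, the Fisher information is given by Whittle's formula for a record of length $2T$. This yields the exact detection boundary for a smooth component and the minimax rate $T^{-1/2}$ for the weights of decaying components. Next to a locally periodic term, detecting a smooth component of variance $\theta$ takes a sample size doubly exponential in $1/\theta$. For weights drawn from a Horseshoe prior, the exact posterior attains the rate $T^{-1/2}$, whereas variational inference that factorizes over components is inconsistent.

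## 1 Introduction

The Automatic Statistician (Duvenaud et al. 2013; Lloyd et al. 2014) builds Gaussian process (GP) kernels from a small grammar and reports each additive term as a finding about the data. Its search is slow, and later work has concentrated on larger data sets. Tong et al. (2021) replace the search by a Horseshoe prior on the weights of a kernel pool and give each kernel its own inducing points. They evaluate the method by extrapolation and by the structure it recovers.

This programme assumes that more observations of one series lead to better forecasts and to the correct structure. For Matérn kernels on a fixed window, the second assumption is false (Zhang 2004; Chen et al. 2023). The kernels of the grammar are analytic, so a noiseless window determines the whole path. How much of this survives noise has been open, even for a sum of two squared exponential kernels.

We show that one quantity governs both tasks: sampling a fixed window $n$ times is worth a record on $[-T,T]$. Periodic terms do not affect $T$. A single product of a periodic and a squared exponential kernel reduces it from about $\sqrt{\log n}$ to order $(\log\log n)^2$. A generic product of two periodic kernels does the same.

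Our contributions are: (1) the extrapolation horizon, with its exact constant, for sums and products of any order; (2) the exact asymptotic information, detection boundary and minimax rate for selecting stationary decaying terms; (3) a proof that componentwise variational inference cannot estimate their weights consistently.

## 2 Related work

Kernel structure has been learned by greedy search (Duvenaud et al. 2013; Kim and Teh 2018), by shrinkage (Tong et al. 2021) and by sequential Monte Carlo (Saad et al. 2023). These papers give no rates for structure recovery.

Qaqish and Li (2025) study identifiability for stationary holomorphic kernels, including several sums and products, without rates. The closest quantitative result is by Qaqish, Banerjee and Li (2026). For a single squared exponential kernel in one dimension, they show that the variance has minimax rate $(\log n/\log\log n)^{-1/2}$. Their count of recoverable Taylor coefficients has a counterpart in our Case I. We find that a second, smoother component is learned at the square root of that rate, and at rate $1/\log\log n$ next to a locally periodic term.

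Stable analytic continuation is studied by Demanet and Townsend (2019) and Trefethen (2020), and we use the same subharmonicity tools. Batenkov, Demanet and Mhaskar (2019) find the extrapolation range of deterministic entire functions of finite order. Our horizon for a single squared exponential kernel agrees with their formula, and we do not claim that scale as new. Periodic factors produce entire functions of infinite order, which their theory does not cover.

Our converse draws on three classical ideas: Krein's logarithmic integral (see Koosis 1988), sampling estimates obtained from Bernstein's inequality, and Christoffel functions. The tendency of mean-field objectives to prune components is described by Turner and Sahani (2011).

## 3 Background

This section fixes the kernels, the observation model and the variational family.

### 3.1 Compositional kernels

The base kernels on $\mathbb R$ are
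$$\mathrm{SE}=e^{-(x-x')^2/2\ell^2},\qquad \mathrm{PER}=e^{-2\sin^2(\pi(x-x')/p)/\ell^2},\qquad \mathrm{LIN}=(x-c)(x'-c).$$
Every expression in the grammar expands to $\sum_{j=1}^m\theta_jk_j$, with weights $\theta_j=w_j^2$ and terms
$$k_j(x,x')=P_j(x)P_j(x')\kappa_j(x-x'),\qquad \kappa_j(t)=\exp\Big\{-\frac{\alpha_jt^2}{2}+\sum_b\beta_{jb}(\cos\omega_{jb}t-1)\Big\}.$$
Here $P_j$ is a monic polynomial with real roots, $\alpha_j\ge0$ and $\beta_{jb}>0$. The frequencies $\omega_{jb}=2\pi/p_{jb}$ within a term are distinct.

**Types of terms** A term is *decaying* if $\alpha_j>0$, that is, if it has an SE factor. It is *periodic* if $\alpha_j=0$ and its frequencies, if any, have rational ratios. The remaining terms are *quasi-periodic*. All three types may carry LIN factors. We always assume that at least one term is decaying.

**Roughness** A decaying term has a spectral density $s_j$, with $\kappa_j(t)=\int e^{i\xi t}s_j(\xi)\,d\xi$. Of two decaying terms with different $\kappa$, one is always *smoother*: its density divided by the other's decays faster than every power (Lemma A.2).

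### 3.2 Gaussian process model

Let $g_j\sim\mathcal{GP}(0,\kappa_j)$ be independent. We observe
$$y_a=f(x_a)+\epsilon_a\quad(a=1,\dots,n),\qquad f=\sum_jw_jP_jg_j,$$
with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. The inputs lie in a fixed window $[-L,L]$. Each subinterval of length $h\ge n^{-1/2}$ is assumed to contain at least $cnh$ of them, as equispaced inputs do. We write $K$ for the covariance of $\mathbf y$.

Constants $c,C>0$ never depend on $n$. The notation $O(T^{-\infty})$ means $O(T^{-d})$ for every $d$. Norms of random variables are $L^2$ norms.

### 3.3 Shrinkage prior and MultiSVGP

The Horseshoe prior (Carvalho, Polson and Scott 2010) sets $w_j=\tau\lambda_j$ with independent half-Cauchy factors. In the MultiSVGP approximation of Tong et al. (2021), each component has its own inducing variables $\mathbf u_j$. The variational distribution is $q(\mathbf w)\prod_jq(\mathbf u_j)$, with Gaussian $q(\mathbf u_j)$ and lognormal factors for $\tau^2$ and $\lambda_j^2$. It is fitted by maximizing the evidence lower bound (ELBO).

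## 4 Kernel selection within the horizon

This section defines the horizon and shows that it governs first extrapolation, then information, and then selection.

### 4.1 The horizon

**Case I** All PER factors, if any, lie in periodic terms. With $\alpha_*=\max_j\alpha_j$, set
$$T=\sqrt{\frac{\log n}{\alpha_*\log\log n}}.$$

**Case II** Some decaying or quasi-periodic term has a PER factor. With $\omega_*$ the largest frequency in such terms, set
$$T=\frac{(\log\log n)^2}{2\pi\omega_*}.$$

If $\omega_*$ occurs in no decaying term, we assume that a term containing it has another frequency $\omega'$ such that, for some $\mu<3$,
$$|\omega'/\omega_*-a/b|\ge cb^{-\mu}\quad\text{for all integers }a\text{ and }b\ge1.\tag{D}$$
Almost every ratio satisfies (D).

**Theorem 1.** *Let all weights be positive and fix $\varepsilon\in(0,1)$.*

*(i) Uniformly in $|t|\le(1-\varepsilon)T$, we have $\operatorname{Var}(f(t)\mid\mathbf y)=O(T^{-\infty})$.*

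*(ii) Uniformly in $|t|\ge(1+\varepsilon)T$, we have $\|\mathbb E[g_j(t)\mid\mathbf y]\|\to0$ for every decaying $j$, and*
$$\operatorname{Var}(f(t)\mid\mathbf y)\ge(1-o(1))\sum_{j\text{ decaying}}\theta_jP_j(t)^2.$$

The proof is in Appendix B. For (i), we remove periodic terms by differencing and continue the prediction error analytically. For (ii), we bound the Fourier transform of every normalized linear statistic as if the statistic were supported on $[-T,T]$.

When all terms are decaying, the ratio of posterior to prior variance therefore jumps from $0$ to $1$ at $|t|\sim T$.

### 4.2 Information

For the rest of Section 4, decaying terms have no LIN factor. The other terms are unrestricted. Let $s=\sum_{j\text{ decaying}}\theta_js_j$.

**Theorem 2.** *Let all weights be positive. Let $r$ be real, even, bounded and continuous, with $\int r^2(1+\xi^2)\,d\xi<\infty$. Put $R_{ab}=\int e^{i\xi(x_a-x_b)}r(\xi)s(\xi)\,d\xi$. Then*
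$$\frac1T\cdot\frac12\operatorname{tr}\big[(K^{-1}R)^2\big]\longrightarrow I(r):=\frac1{2\pi}\int r(\xi)^2\,d\xi .$$
*Under $s$, the log-likelihood ratio of $s(1+r/\sqrt T)$ against $s$ converges in law to $\mathcal N(-I(r)/2,\,I(r))$.*

The proof is in Appendix C. Whittle's formula assigns information $(4\pi)^{-1}\int r^2$ to each unit of time, so the effective record length is exactly $2T$.

### 4.3 Selecting kernels

Consider a pool with known hyperparameters, known noise level and distinct decaying terms. Let $T$ be the horizon of the whole pool. Let $\Phi$ be the standard normal distribution function and $z_a=\Phi^{-1}(1-a)$.

**Theorem 3.**

*(i) Let $j$ be any decaying term other than the roughest, and fix positive values of the other weights. The best power of a level-$a$ test of $\theta_j=0$ against $\theta_j=h/\sqrt T$ tends to*
$$\Phi\big(h\sqrt{I_j}-z_a\big),\qquad I_j=\frac1{2\pi}\int\Big(\frac{s_j}{s}\Big)^2d\xi,$$
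*where $s$ is the density under the null.*

*(ii) With all weights unknown, there is an estimator such that, for every $B>0$,*
$$\sup_{\theta\in[0,B]^m}\ \sum_{j\text{ decaying}}\mathbb E(\hat\theta_j-\theta_j)^2\le C_B/T .$$
*If at least two terms are decaying, this risk is at least $c_B/T$ for every estimator.*

*(iii) Let $\theta$ be drawn from a proper prior, such as the Horseshoe, and let $\theta'$ be drawn from the exact posterior. Then $\theta'_j-\theta_j=O_P(T^{-1/2})$ for every decaying $j$.*

The proof is in Appendix D. Thresholding $\hat\theta_j$ at $T^{-1/4}$ consistently selects the decaying terms that are present.

**Sample complexity** By (i), the weight detectable at level $a$ with power $1-b>a$ is $\theta\sim z/\sqrt{I_jT}$, where $z=z_a+z_b$. Solving for $n$ gives
$$\log n\sim\frac{4\alpha_*z^4}{I_j^2}\,\frac{\log(1/\theta)}{\theta^4}\quad\text{(Case I)},\qquad \log\log n\sim\frac z\theta\sqrt{\frac{2\pi\omega_*}{I_j}}\quad\text{(Case II)}.$$
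Adding independent components cannot make a test easier. These lower bounds therefore persist in every larger pool, with or without LIN factors.

**Discussion** The upper bound does need a restriction on LIN factors. Consider $(1+xx')\mathrm{SE}_1+\theta\,\mathrm{SE}_2$ with $\mathrm{SE}_2$ smoother. Put $\psi_1=(\sin x)/x$ and $\psi_2=(1-\psi_1)/x$. Both are square integrable and band-limited. The expected squared norm of $\psi_dg_2$ in the reproducing kernel Hilbert space of $\mathrm{SE}_1$ is a constant times
$$\iint|\hat\psi_d(u)|^2\,\frac{s_2(\xi-u)}{s_1(\xi)}\,du\,d\xi<\infty.$$
Hence $g_2=\psi_1g_2+x\psi_2g_2$ lies almost surely in the space of $(1+xx')\mathrm{SE}_1$. By the Cameron–Martin theorem, all values of $\theta$ give equivalent laws, even for the whole noiseless path.

Some condition like (D) is also necessary. Consider $\mathrm{SE}+\mathrm{PER}\times\mathrm{PER}$ and vary the ratio of the periods. For each $d$, take the set of ratios for which, at some $n\ge d$, the posterior variance is below $1/d$ throughout $|t|\le(\log n)^{1/3}$. This set is open by continuity, and it contains the rationals by Case I. By Baire's theorem, the Case II law fails for some irrational ratios.

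## 5 Variational inference with factorized components

Theorem 3(iii) concerns the exact posterior. We now consider MultiSVGP, allowing each group as many inducing points as there are inputs.

**Theorem 4.** *Let a pool with fixed hyperparameters contain two distinct decaying terms $j,l$ without LIN factors, and fix $0<b<B$. There is a sequence $a_n\to\infty$ with the following property. For every $\mathbf y$ of Euclidean norm at most $n$, every variational distribution with*
$$\max_d\mathbb E_qw_d^2\le B,\qquad \min(\mathbb E_qw_j^2,\ \mathbb E_qw_l^2)\ge b$$
*has an ELBO at least $a_n\log n$ below the supremum.*

The proof is in Appendix E. Factorization charges each component a separate log-determinant, so it always pays to move the smoother component's weight to the rougher one.

The norm condition holds with probability tending to one. Hence the optimal variational weights are inconsistent whenever both true weights are positive. This failure is not covered by the error bound of Tong et al. (2021), which rests on a result for an optimal, unfactorized distribution of the inducing variables.

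## 6 Examples

Below, $\ell$ is the shortest SE lengthscale and $p$ is the shortest period. The last column is the order of the detectable weight of a smoother SE term.

| Kernel | Horizon $T$ | Detectable weight |
|---|---|---|
| $\mathrm{SE}+\mathrm{SE}$ | $\ell\sqrt{\log n/\log\log n}$ | $(\log\log n/\log n)^{1/4}$ |
| $\mathrm{SE}+\mathrm{SE}+\mathrm{LIN}\times\mathrm{PER}$ | $\ell\sqrt{\log n/\log\log n}$ | $(\log\log n/\log n)^{1/4}$ |
| $\mathrm{SE}+\mathrm{SE}+\mathrm{PER}\times\mathrm{PER}$, generic periods | $p(\log\log n)^2/4\pi^2$ | $1/\log\log n$ |
| $\mathrm{PER}\times\mathrm{SE}+\mathrm{LIN}+\mathrm{SE}$ | $p(\log\log n)^2/4\pi^2$ | $1/\log\log n$ |
| $\mathrm{SE}\times\mathrm{PER}+\mathrm{SE}+\mathrm{SE}$ | $p(\log\log n)^2/4\pi^2$ | $1/\log\log n$ |

The last two rows are the structures that Tong et al. (2021) report for the airline and energy load data. The limits are approached very slowly and should not be read as numerical predictions for those data sets, whose windows already span many periods. They show how little denser sampling adds to a window.

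## 7 Conclusion

We determined the horizon of a compositional GP and showed that it fixes both the range of extrapolation and the information available for kernel selection. We did not determine the individual optimal rates for the roughest term or for non-decaying terms. Growing windows, and attainment of the rate with unknown hyperparameters, are also left open.

## Appendix A: Kernels

The function $\kappa_j$ is the characteristic function of
$$\sqrt{\alpha_j}\,Z+\sum_b\omega_{jb}(N_b-N_b'),$$
where $Z$ is standard normal, $N_b,N_b'$ are Poisson with mean $\beta_{jb}/2$, and all are independent. The law $F_j$ of this variable is the spectral measure. Its cumulant generating function is
$$\varphi_j(u)=\alpha_ju^2/2+\sum_b\beta_{jb}(\cosh\omega_{jb}u-1).$$
By the spectral representation, $g_j$ extends to an $L^2$-valued entire function with
$$\|g_j(z)\|^2=\exp\varphi_j(2\operatorname{Im}z).\tag{1}$$

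For a decaying term, $s_j$ is a location mixture of Gaussians of fixed variance. It is positive, even and bounded, and $s_je^{C\xi^2}$ is log-convex for large $C$. The same holds for any positive combination $s$ of these densities. The convex function $\log s+C\xi^2$ is bounded below and is $O(1+\xi^2)$, so its slope is $O(1+|\xi|)$. Its tangent lines give
$$s(\xi)\ge ce^{-C\xi^2},\qquad s(\xi+u)\ge s(\xi)e^{b(\xi)u-Cu^2},\qquad |b(\xi)|\le C(1+|\xi|).\tag{2}$$

**Lemma A.1.** *In Case II there are a term $A$ and $\gamma\in(1,2)$ such that, for every $\varepsilon>0$, $u\in\mathbb R$ and $\delta\in(0,1)$,*
$$F_A([u-\delta,u+\delta])\ge\exp\{-(1+\varepsilon)|u|\log^+|u|/\omega_*-C_\varepsilon\delta^{-\gamma}\}.$$

*Proof.* For each integer $d$,
$$\mathbb P(N_b-N_b'=d)\ge\exp(-|d|\log^+|d|-C|d|-C).$$

Suppose a decaying term $A$ contains $\omega_*$. Require the Poisson difference at $\omega_*$ to equal the integer nearest $u/\omega_*$, and the other differences to vanish. The Gaussian part then has to fall in an interval of length $2\delta$ within a bounded set. This has probability at least $c\delta$, and the bound follows.

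Otherwise let $A$ be the term in (D), and put $x=\omega'/\omega_*$. For each $N$, Dirichlet's theorem gives a reduced fraction with $b\le N$ and $|x-a/b|\le1/(bN)$. By (D), $b^{\mu-1}\ge cN$. The points $d'x$ with $0\le d'<b$ lie within $1/b$ of $d'a/b$, so they are $2/b$-dense modulo one. Taking $N\asymp\delta^{1-\mu}$ gives integers $d,d'$ with
$$|d\omega_*+d'\omega'-u|\le\delta,\qquad |d'|\le N,\qquad |d|\le|u|/\omega_*+CN.$$
Require these two differences, and zero for the others. Treat $N\le\varepsilon'|u|$ and $N>\varepsilon'|u|$ separately, for small $\varepsilon'$. In both cases the negative log-probability is at most
$$(1+\varepsilon)|u|\log^+|u|/\omega_*+C_\varepsilon N\log(2N).$$
Any $\gamma\in(\mu-1,2)$ works. ∎

For decaying terms with $\kappa_j\ne\kappa_l$, the difference $\varphi_l-\varphi_j$ is a nonzero combination of $u^2$ and functions $\cosh\omega u-1$. After possibly exchanging the indices, $\varphi_l-\varphi_j\ge cu^2$ for large $u$. We then call $j$ smoother than $l$.

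**Lemma A.2.** *If $j$ is smoother than $l$, then $s_j/s_l$ decays faster than every power of $|\xi|$.*

*Proof.* If $l$ has no PER factor, neither has $j$. Both densities are then Gaussian, with $\alpha_j<\alpha_l$.

Otherwise, for large $\xi$ choose $u\asymp\log\xi$ with $\varphi_l'(u)=\xi$. Write $s_j(\xi)=e^{\varphi_j(u)-u\xi}s_{j,u}(\xi)$, where $s_{j,u}$ is the exponentially tilted density, and likewise for $l$. Tilting preserves the Gaussian variance and multiplies the Poisson means by $e^{\pm\omega u}$. In particular $s_{j,u}\le C$.

The tilted law for $l$ has mean $\xi$, and its largest Poisson mean is of order $\xi$. By Chebyshev's inequality, the sum of the other Poisson contributions is within $C\sqrt\xi$ of its mean with probability at least $1/2$. Given such a value, some value of the largest Poisson variable, within $C\sqrt\xi$ of its mean, centres the Gaussian part within a bounded distance of $\xi$. By Stirling's formula, that value has probability at least $c/\sqrt\xi$. Thus $s_{l,u}(\xi)\ge c/\sqrt\xi$, and
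$$s_j(\xi)/s_l(\xi)\le C\sqrt\xi\,e^{-c\log^2\xi}.\qquad∎$$

## Appendix B: Proof for Theorem 1

Write $\nu=\log\log n$.

### B.1 Inside the horizon

Let $e(z)=f(z)-\mathbb E[f(z)\mid\mathbf y]$. This is an $L^2$-valued entire function, and $\|e(t)\|^2$ is the posterior variance. The logarithm of the norm of such a function is subharmonic. The maximum principle and the three circles theorem therefore apply.

**Fixed compact sets** Fix $d\ge1$ and put $h=n^{-1/(2d+1)}$. For $t\in[-L,L]$, choose a subinterval of length $2dh$ containing $t$. Divide it into $2d$ equal cells and keep every second cell. Form at least $cnh$ disjoint tuples, each with one input from every kept cell.

Lagrange interpolation at $t$ from a tuple has bounded coefficients, and its error on noiseless values has norm $O(h^d)$. Averaging over tuples reduces the noise to $O((nh)^{-1/2})$. Hence $\|e(t)\|\le Cn^{-d/(2d+1)}$ on the window.

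Apply three circles to $e(L(\zeta+\zeta^{-1})/2)$ on $1\le|\zeta|\le\rho$, using $\|e\|\le\|f\|\le C_\rho$ on the outer circle. Since $d$ and $\rho$ are arbitrary,
$$\|e(z)\|\le n^{-1/2+o(1)}\quad\text{uniformly on each fixed compact subset of }\mathbb C.\tag{3}$$

**Removing periodic terms** Let $\Delta_pf(z)=f(z+p)-f(z)$. If $\kappa_j$ has period $p$, then $\Delta_p^{\deg P_j+1}$ annihilates $P_jg_j$. Let $\Delta$ be the product of these operators over the periodic terms, and put $E=\Delta e$. Then $E$ satisfies (3), and $\|E\|\le\|\Delta f\|$. By (1),
$$\|E(x+iy)\|\le C(1+|x|+|y|)^C\times\begin{cases}\exp(\alpha_*y^2)&\text{in Case I},\\ \exp(Ce^{2\omega_*|y|})&\text{in Case II}.\end{cases}\tag{4}$$

It suffices to prove $\|E(t)\|=O(T^{-\infty})$ for $|t|\le(1-\varepsilon)T$. Indeed, each $\Delta_p$ is undone by a telescoping sum of $O(T)$ values in this interval, starting in $[0,p)$, where (3) applies.

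**Case I** Let $G(z)=e^{\alpha_*z^2/2}E(z)$. On $|z|=T$, (4) gives $\log\|G\|\le\alpha_*T^2/2+C\log T$. On $|z|=1$ we have (3). Also $\log n/(2\log T)\sim\alpha_*T^2$. For real $t$ with $|t|=\rho T$ and $1/T\le\rho\le1-\varepsilon$, three circles gives
$$\log\|E(t)\|\le\alpha_*T^2\Big[(1-o(1))\log\rho+\frac{1-\rho^2}{2}\Big]+C\log T .$$
Since $(1-\rho^2)/2\le(1-\varepsilon/2)\log(1/\rho)$, the right side is at most $-cT^2$.

**Case II** Fix a small $\delta>0$ and put $U=(1-2\delta)\nu$. Apply three circles with radii $1$, $U/2\omega_*$ and $(1-\delta)\nu/2\omega_*$. For $|z|\le U/2\omega_*$ and large $n$,
$$\log\|E(z)\|\le-\frac{ce^\nu}{\log\nu}+Ce^{(1-\delta)\nu}\le-e^U.\tag{5}$$

Put $V=(1+\delta)\pi/2$ and $a=2\pi\omega_*(1+2\delta)$. On the rectangle $\zeta=u+iv$ with $|u|\le U$ and $|v|\le V$, consider the subharmonic function
$$H(\zeta)=\log\|E(z(\zeta))\|+\operatorname{Re}\cosh\zeta,\qquad z(\zeta)=(U^2-\zeta^2)/a .$$

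On the sides $|u|=U$, we have $|z|\le(V^2+2UV)/a\le U/2\omega_*$ for large $n$. Thus $H\le0$ there by (5).

On the sides $|v|=V$, we have $2\omega_*|\operatorname{Im}z|=|u|(1+\delta)/(1+2\delta)$ and $\operatorname{Re}\cosh\zeta\le-ce^{|u|}$. By (4),
$$H\le C\log\nu+Ce^{|u|(1+\delta)/(1+2\delta)}-ce^{|u|}\le C\log\nu .$$

Hence $H\le C\log\nu$ throughout the rectangle. Taking real $\zeta\in[\delta\nu,U]$ gives $\log\|E(t)\|\le-e^{\delta\nu}/3$ for
$$0\le t\le\frac{(1-2\delta)^2-\delta^2}{1+2\delta}\,T .$$
The same argument applies to $E(-z)$. Choosing $\delta$ small proves (i). ∎

### B.2 A bound for all linear statistics

For $\mathbf c\in\mathbb C^n$ with $\mathbf c^*K\mathbf c\le1$, define
$$M_j(\zeta)=\sum_ac_aP_j(x_a)e^{i\zeta x_a}.$$
Since $\mathbf c^*K\mathbf c=\sigma^2|\mathbf c|^2+\sum_j\theta_j\int|M_j|^2dF_j$, we have
$$\int|M_j|^2dF_j\le C,\qquad |M_j(\zeta)|\le C\sqrt n\,e^{L|\operatorname{Im}\zeta|}.\tag{6}$$

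**Lemma B.1.** *For each $\varepsilon>0$ there is $C_0$ such that, for all large $n$, all such $\mathbf c$, all decaying $j$ and all real $\xi$,*
$$|M_j(\xi\pm i)|\le\exp\{(1+\varepsilon)T+C_0\xi^2\}.$$

*Proof.* It is enough to obtain the factor $1+O(\varepsilon)$. We first bound $M_A$ for one term $A$ and then transfer the bound to $M_j$.

**Transfer** The function $M_j$ solves $P_A(-i\partial)M_j=Q$, where $Q=P_j(-i\partial)M_A$. If $P_A=1$, then $M_j=Q$. Otherwise
$$M_j(\zeta)=M^0(\zeta)+\int_0^\zeta\Gamma(\zeta-v)Q(v)\,dv,$$
where $M^0$ and the fundamental solution $\Gamma$ solve the homogeneous equation. Its solution space is finite dimensional and independent of $n$. The roots of $P_A$ are real, so the solutions grow polynomially in horizontal strips.

Since $s_j>0$, (6) bounds $M_j$ in $L^2[-1,1]$. The coefficients of $M^0$ are therefore at most $C(1+\sup_{[-1,1]}|Q|)$. For $|\operatorname{Im}\zeta|\le1$, this gives
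$$|M_j(\zeta)|\le C(1+|\zeta|)^C\Big(1+\sup_{[-1,1]\cup[0,\zeta]}|Q|\Big).\tag{7}$$

**Case I** Take $A$ with $\alpha_A=\alpha_*=:\alpha$, so that $F_A=\mathcal N(0,\alpha)$. Let $h_d$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. Their generating function gives
$$e^{i\zeta x}=e^{-\alpha x^2/2}\sum_d\frac{(i\sqrt\alpha\,x)^d}{\sqrt{d!}}\,h_d(\zeta/\sqrt\alpha).$$
Thus $M_A=\sum_dm_dh_d(\zeta/\sqrt\alpha)$, with $\sum|m_d|^2\le C$ and $|m_d|^2\le nC^{d+1}/d!$.

Let $D=\lceil(1+\varepsilon)\alpha T^2\rceil$. Then $D!=n^{1+\varepsilon+o(1)}$ and $C^D=n^{o(1)}$, so $\sum_{d>D}e^d|m_d|^2\le1$ for large $n$. With $\rho=e^{-1/(\alpha T)}$, it follows that
$$\sum_d\rho^{-d}|m_d|^2\le Ce^{(1+\varepsilon)T}.$$

Mehler's formula states that
$$\sum_d\rho^d|h_d(x+iy)|^2=(1-\rho^2)^{-1/2}\exp\Big\{\frac{\rho x^2}{1+\rho}+\frac{\rho y^2}{1-\rho}\Big\}.$$
Since $\rho/(1-\rho)\le\alpha T$, Cauchy–Schwarz yields
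$$|M_A(\xi+i\eta)|^2\le C\sqrt T\exp\{(1+\varepsilon+\eta^2)T+\xi^2/2\alpha\}.$$
Cauchy's estimate on discs of radius $\varepsilon$ bounds $Q$ for $|\eta|\le1$. Then (7) proves the claim.

**Case II** We use the Poisson inequality (Boas 1954, Chapter 6). If $M$ is entire of exponential type at most $L$ and bounded on $\mathbb R$, then for $\eta\ne0$,
$$\log|M(\xi+i\eta)|\le L|\eta|+\frac{|\eta|}\pi\int\frac{\log|M(u)|}{(u-\xi)^2+\eta^2}\,du.\tag{8}$$

Take $A$ and $\gamma$ from Lemma A.1, and set
$$W(u)=\min\Big\{\frac{(1+\varepsilon)|u|\log^+|u|}{2\omega_*},\ \log n\Big\},\qquad S=\sup_{u\in\mathbb R}|M_A(u)|e^{-W(u)}.$$
We have $|W(u+v)-W(u)|\le\min(C\nu|v|,e^\nu)$. For $0<|\eta|\le1/T$, the Poisson average of the right side is at most $C\nu|\eta|\log(e^\nu/|\eta|)$. This is bounded because $T\asymp\nu^2$. So (8) gives $|M_A(u+i\eta)|\le CSe^{W(u)}$ for $|\eta|\le1/T$. By Cauchy's estimate,
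$$|M_A^{(d)}(u)|\le C_dT^dSe^{W(u)}\qquad(u\in\mathbb R).\tag{9}$$

Choose $u_0$ with $|M_A(u_0)|\ge Se^{W(u_0)}/2$. If $W(u_0)=\log n$, then $S\le1$ by (6). Otherwise, (9) gives $|M_A|\ge Se^{W(u_0)}/4$ within distance $c/T$ of $u_0$. By Lemma A.1, this interval has $F_A$-mass at least $e^{-2W(u_0)-CT^\gamma}$. With (6), we obtain $S\le e^{CT^\gamma}$ in both cases.

Now (7) and (9) give, for real $u$,
$$\log|M_j(u)|\le W(u)+CT^\gamma+C\log(2+|u|).$$
By (2), we also have $\log|M_j(u)|\le C(1+u^2)+|M_j(u)|^2s_j(u)$. Use this second bound when $u^2\le T^\gamma$ and the first otherwise. This gives
$$\log|M_j|\le\tilde W+|M_j|^2s_j,\qquad \tilde W(u)=W(u)+C\min(u^2,T^\gamma)+C\log(2+|u|).$$
Here $\tilde W(u)\le C(1+u^2)$. Splitting the integral of $W$ at $|u|=\log n$, we find
$$\frac1\pi\int_{|u|\ge1}\frac{\tilde W(u)}{u^2}\,du\le\frac{(1+\varepsilon)\nu^2}{2\pi\omega_*}+O(T^{\gamma/2})=(1+\varepsilon+o(1))T.$$

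Apply (8) to $M_j$ with $\eta=\pm1$. The term $|M_j|^2s_j$ contributes $O(1)$ by (6). For $\tilde W$, the range $|u|\le(1+|\xi|)/\varepsilon$ contributes at most $C(1+\xi^2)$. Elsewhere $|u-\xi|\ge(1-\varepsilon)|u|$, so the remaining contribution is at most $(1-\varepsilon)^{-2}(1+\varepsilon+o(1))T$. ∎

### B.3 Beyond the horizon

Apply Lemma B.1 with $\varepsilon/2$. By (2), we can choose $C_1>C_0$ so that $e^{-C_1\xi^2}/\sqrt{s_j}$ has Gaussian decay for every decaying $j$. Polynomial multiples of such a positive function are dense in $L^2(\mathbb R)$. Given $\delta>0$, there is therefore a function $\psi_j$, equal to $e^{-C_1\xi^2}$ times a real even polynomial, with $\int(\psi_j-s_j)^2/s_j\le\delta^2$.

Let $Z_j$ be $g_j$ filtered with transfer function $\psi_j/s_j$. Then $\|Z_j(t)-g_j(t)\|\le\delta$, and
$$\operatorname{Cov}(\mathbf c^\top\mathbf y,Z_j(t))=w_j\int M_j(\xi)\psi_j(\xi)e^{-i\xi t}\,d\xi .$$
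Shift the contour to $\operatorname{Im}\xi=-\operatorname{sign}t$, as (6) permits. For $|t|\ge(1+\varepsilon)T$, the lemma bounds the covariance by
$$Ce^{(1+\varepsilon/2)T-|t|}\le Ce^{-c|t|}.$$
Taking the supremum over $\mathbf c$ gives $\|\mathbb E[Z_j(t)\mid\mathbf y]\|\le Ce^{-c|t|}$. Since $\delta$ is arbitrary, the first assertion of (ii) follows.

Put $Z=\sum w_jP_j(t)Z_j(t)$ and $v=\sum\theta_jP_j(t)^2$, both sums over decaying terms. Then $v\ge c$ and $\|Z\|\le(1+\delta)\sqrt v$. Since $\|f(t)\|$ grows polynomially,
$$\operatorname{Cov}(e(t),Z)=\operatorname{Cov}\big(f(t),Z-\mathbb E[Z\mid\mathbf y]\big)\ge(1-\delta)v-o(1).$$
Cauchy–Schwarz gives $\|e(t)\|\ge\big(\frac{1-\delta}{1+\delta}-o(1)\big)\sqrt v$. Let $\delta\to0$. ∎

## Appendix C: Proof for Theorem 2

Write $J(K,R)=\frac12\operatorname{tr}[(K^{-1}R)^2]$, and assume $r\not\equiv0$.

**Upper bound** All decaying terms now share one function $M=M_j$, and $\int|M|^2s\le1$. Let $\chi(\xi)$ be the supremum of $|M(\xi)|^2$ over $\mathbf c^*K\mathbf c\le1$. Fix $\xi$, take $b(\xi)$ from (2), and for a large constant $C_2$ put
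$$G(\zeta)=\sqrt{s(\xi)}\,M(\xi+\zeta)\,e^{b(\xi)\zeta/2-C_2\zeta^2}.$$
By (2), $G$ has $L^2$ norm at most $1$ on the real line. By Lemma B.1, its $L^2$ norm on each line $\operatorname{Im}\zeta=\pm1$ is at most $e^{\Lambda}$, where
$$\Lambda=(1+\varepsilon)T+C(1+\xi^2).$$

The unitary Fourier transform of $G$ thus satisfies $\|\hat G\|_2\le1$ and $\|e^{\pm t}\hat G\|_2\le e^{\Lambda}$. Cauchy–Schwarz on $|t|\le\Lambda$ and on the two tails gives $\|\hat G\|_1\le\sqrt{2\Lambda}+\sqrt2$. Since $|G(0)|\le\|\hat G\|_1/\sqrt{2\pi}$,
$$s(\xi)\chi(\xi)\le(\sqrt\Lambda+1)^2/\pi.\tag{10}$$

Define $\mathcal B:L^2(\mathbb R)\to\mathbb C^n$ by $(\mathcal B\phi)_a=\int e^{i\xi x_a}\sqrt s\,\phi\,d\xi$. Then $R=\mathcal Br\mathcal B^*$ and $\mathcal B\mathcal B^*\preceq K$. The operator $\mathcal A=\mathcal B^*K^{-1}\mathcal B$ satisfies $0\preceq\mathcal A\preceq I$, and its kernel has diagonal $s\chi$. Therefore
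$$2J(K,R)=\operatorname{tr}(\mathcal Ar\mathcal Ar)\le\operatorname{tr}(r\mathcal Ar)=\int r^2s\chi .$$
By (10), $\limsup J(K,R)/T\le(1+\varepsilon)I(r)$.

**A reconstructed record** Fix $h>0$. Let $X$ list the values of $f$ at the $N\sim2(1-\varepsilon)T/h$ points of $h\mathbb Z$ with $|t|\le(1-\varepsilon)T$. Write $\mathbb E[X\mid\mathbf y]=H\mathbf y$. By Theorem 1(i), $X-H\mathbf y$ has norm $O(T^{-\infty})$.

For each non-decaying term, keep the atoms of $F_j$ that can be reached with all $|N_b-N_b'|\le\log T$. There are $O(\log^CT)$ such atoms, and the remaining mass is $O(T^{-\infty})$ by Poisson tails. Up to an error $O(T^{-\infty})$, the non-decaying part of $X$ therefore lies in a deterministic subspace of dimension $d_0=O(\log^CT)$.

Let the rows of $O$ be an orthonormal basis of its orthogonal complement. Let $\Sigma_s$ be the Toeplitz matrix on the grid with spectral density $s$. Then
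$$OHKH^\top O^\top=O\Sigma_sO^\top+O(T^{-\infty}).\tag{11}$$
Replacing $s$ by $s(1+r/\|r\|_\infty)$ at most doubles the variance of any linear functional of $(f,\mathbf y)$. So (11) holds for that model too, with the same $H$ and $O$. Subtracting gives
$$OHRH^\top O^\top=O\Sigma_{rs}O^\top+O(T^{-\infty}).\tag{12}$$

**Lower bound** Applying a linear map of full row rank to the data replaces $K^{-1/2}RK^{-1/2}$ by its compression to a subspace. This cannot increase $J$. If the subspace has codimension $d_0$, the decrease is at most $d_0\|K^{-1/2}RK^{-1/2}\|_{\rm op}^2$.

The symbol of $\Sigma_s$ is proportional to $s^h(\xi)=\sum_{d\in\mathbb Z}s(\xi+2\pi d/h)$, which is positive and continuous. Its eigenvalues are therefore bounded above and below, uniformly in $N$. Combining these facts with (11) and (12),
$$J(K,R)\ge J(O\Sigma_sO^\top,O\Sigma_{rs}O^\top)-o(1)\ge J(\Sigma_s,\Sigma_{rs})-d_0\|r\|_\infty^2-o(1).$$

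For Toeplitz matrices with continuous real symbols $a>0$ and $b$, the quantity $N^{-1}\operatorname{tr}[(T_N(a)^{-1}T_N(b))^2]$ tends to the mean of $(b/a)^2$ (Grenander and Szegő 1958). Hence
$$\liminf\frac{J(K,R)}T\ge\frac{1-\varepsilon}{2\pi}\int_{-\pi/h}^{\pi/h}\Big(\frac{(rs)^h}{s^h}\Big)^2d\xi .$$
As $h\to0$, the ratio converges pointwise to $r$. Fatou's lemma, followed by $\varepsilon\to0$, gives the matching lower bound.

**Likelihood ratio** Let $\mu_a$ be the eigenvalues of $K^{-1/2}RK^{-1/2}/\sqrt T$. Then $\max|\mu_a|\le\|r\|_\infty/\sqrt T$ and $\sum\mu_a^2\to2I(r)$. With independent standard normal $Z_a$, the log-likelihood ratio equals
$$\frac12\sum_a\Big[\frac{\mu_aZ_a^2}{1+\mu_a}-\log(1+\mu_a)\Big]=\frac12\sum_a\mu_a(Z_a^2-1)-\frac14\sum_a\mu_a^2+o_P(1).$$
Lyapunov's central limit theorem completes the proof. ∎

## Appendix D: Proof for Theorem 3

**Part (i)** Let $l$ be a rougher term than $j$. No frequency of $j$ exceeds the largest frequency of $l$. If $l$ has no frequencies, then $j$ has none and $\alpha_j<\alpha_l$. Deleting $j$ therefore changes neither $T$ nor the validity of our assumptions.

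By Lemma A.2, Theorem 2 applies to the null model with $r=hs_j/s$. The Neyman–Pearson lemma and Le Cam's third lemma give the limiting power.

**Part (ii)** The lower bound follows from (i) by the two-point method.

For the upper bound, Lemma A.2 shows that the decaying $\kappa_j$ are linearly independent. By continuity, they remain independent on a finite set of rational points. So there are $h>0$ and a finite set of integer lags $d$ for which the matrix $(\kappa_j(dh))_{d,j}$ has full column rank.

Construct $H$ and $O$ as in Appendix C, with $\varepsilon=1/2$ and all weights equal to one. For $\theta\in[0,B]^m$, every variance is at most $\max(1,B)$ times its value in this reference model. Thus (11) holds uniformly in $\theta$.

Put $\tilde X=O^\top OH\mathbf y$. Its covariance has bounded operator norm. Up to $O(T^{-\infty})$, it differs from $\Sigma_s$ by a matrix of bounded norm and rank at most $2d_0$. Consequently
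$$\hat\gamma(d)=N^{-1}\sum_a\tilde X_a\tilde X_{a+d}$$
has mean $\sum_{j\text{ decaying}}\theta_j\kappa_j(dh)+O((1+d_0)/N)$ and variance $O(1/N)$. Solving these finitely many linear equations by least squares gives $\hat\theta$.

**Part (iii)** The prior is tight and $\hat\theta$ does not depend on $B$. So (ii) gives $\hat\theta_j-\theta_j=O_P(T^{-1/2})$. The pairs $(\theta',\mathbf y)$ and $(\theta,\mathbf y)$ have the same law, so the same bound holds for $\hat\theta_j-\theta'_j$. The triangle inequality finishes the proof. ∎

## Appendix E: Detail of variational inference

We prove Theorem 4. Let $K_d$ be the Gram matrix of $k_d$, and define
$$\mathcal L(\theta)=-\frac12\mathbf y^\top\Big(\sigma^2I+\sum_d\theta_dK_d\Big)^{-1}\mathbf y-\frac12\sum_d\log\det\Big(I+\frac{\theta_dK_d}{\sigma^2}\Big)-\frac n2\log(2\pi\sigma^2).$$

**Upper bound on the ELBO** Put $\theta_d=\mathbb E_qw_d^2$. Write the $d$-th unweighted component at the inputs as $K_d^{1/2}\mathbf v_d$, with prior $\mathbf v_d\sim\mathcal N(0,I)$. Under $q$, the $\mathbf v_d$ are independent of each other and of $\mathbf w$. Call their means $\mathbf m_d$ and their covariances $S_d$. By data processing, the KL term of group $d$ is at least
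$$\tfrac12\big(|\mathbf m_d|^2+\operatorname{tr}S_d-\log\det S_d-n\big).$$
The expected squared residual is at least
$$\Big|\mathbf y-\sum_d(\mathbb E_qw_d)K_d^{1/2}\mathbf m_d\Big|^2+\sum_d\theta_d\operatorname{tr}(K_dS_d).$$
Optimize over $\mathbf m_d$ and $S_d$, use $(\mathbb E_qw_d)^2\le\theta_d$, and drop the nonnegative KL term for $\mathbf w$. This gives $\mathrm{ELBO}(q)\le\mathcal L(\theta)$.

**Lower bound on the supremum** Let $\theta'$ lie in a bounded subset of $[0,\infty)^m$. Adding $n^{-2}$ to each coordinate lowers $\mathcal L$ by at most $O(1)$. Use the inputs as inducing points, with the optimal $\mathbf m_d,S_d$ for these weights. The component means then have norm $O(n^2)$.

Centre the lognormal factors at $\tau^2=1$ and $\lambda_d^2=\theta'_d+n^{-2}$, with log-variance $n^{-10}$. Compared with deterministic weights, the expected log-likelihood changes by $o(1)$. The KL term against the Horseshoe prior is $O(\log n)$, also in its inverse-Gamma parameterization with optimal auxiliary factors. Hence
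$$\sup\mathrm{ELBO}\ge\mathcal L(\theta')-C\log n.$$

**Moving one weight** Say $j$ is smoother than $l$. By Lemma A.2, $K_j\preceq C_3K_l$. Let $\theta'_j=0$ and $\theta'_l=\theta_l+C_3\theta_j$, and leave the other coordinates unchanged. The quadratic term of $\mathcal L$ does not decrease.

By (1), a Taylor polynomial of degree $C\log n$ approximates $g_l$ on the window within $1/n$ in norm. The eigenvalues of $K_l$ beyond the first $C\log n+1$ therefore sum to at most $1$. Each of the first eigenvalues increases the log-determinant by at most $\log(1+C_3B/b)$. So the penalty for $l$ rises by $O(\log n)$.

Now fix an integer $D$ and $D$ distinct points in the window. Their Gram matrix under $\kappa_j$ is positive definite, because $s_j>0$. Choose sufficiently short fixed disjoint intervals around these points, and take the same number, of order $n$, of inputs from each. Compressing $K_j$ to the indicator vectors of these groups shows that it has $D$ eigenvalues of size at least $c_Dn$. Setting $\theta_j\ge b$ to zero therefore removes a penalty of at least $(D/2-o(1))\log n$.

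Altogether,
$$\sup\mathrm{ELBO}-\mathrm{ELBO}(q)\ge(D/2-C-o(1))\log n,$$
where $C$ does not depend on $D$. Since $D$ is arbitrary, the theorem follows. ∎
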